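\documentclass[reqno]{amsart}

\usepackage{a4wide, amssymb, mathtools}
\usepackage{amsthm}
\usepackage{thmtools}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand\thmcontinues[1]{Continued}
\renewcommand\ge{\geqslant}
\renewcommand\le{\leqslant}

\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\D{\mathcal{D}}
\newcommand\Cu{\mathcal{C}}
\newcommand\Gr{\mathcal{G}}
\newcommand\F{\mathcal{F}}
\newcommand\Alg{\mathcal{A}}
\newcommand\Stat{\mathcal{S}}
\newcommand\Est{\mathrm{Est}_{\prec}}

\begin{document}
\title[Large Statistical Fans]{Large Statistical Fans from Designs with Only Two Gr\"obner Basis Models}
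\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The number of saturated hierarchical models identifiable from a design is compared with the number obtainable from Gr\"obner bases. It is known that if the algebraic fan has one leaf, then so does the statistical fan. Two leaves are shown to impose almost no restriction on size. For each fixed number $r\ge 2$ of factors and all large $n$, an $n$-point design in $\R^r$ is constructed whose algebraic fan has exactly two leaves and whose statistical fan has $p_r(n)^{1-o(1)}$ leaves, where $p_r(n)$ is the number of all hierarchical models with $n$ terms. Both the number two and the exponent one are best possible. For two factors, the largest possible number of leaves of minimal total degree is shown to be $4^{(1+o(1))\sqrt{2n}}$, and to be attained exactly by a design with at most two algebraic leaves.
\end{abstract}
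\maketitle
\thispagestyle{empty}

\section{Introduction}\label{sect1}

Suppose that a response is observed at $n$ distinct settings of $r$ quantitative factors, and that its mean is to be modelled by a polynomial in those factors. At most $n$ coefficients can be estimated. It is usual to require the model to be hierarchical, so that a term is only fitted together with all of its divisors. The hierarchical models with $n$ terms that can be estimated are the \emph{leaves} of the \emph{statistical fan} of the design. Pistone and Wynn~\cite{PW} showed that each monomial ordering selects one such model, by way of a Gr\"obner basis. The leaves selected by some ordering make up the \emph{algebraic fan}. For background on both fans see~\cite{CPRW} and~\cite{PRW}.

Godolphin and Grant~\cite{GG} argue that monomial orderings restrict the choice of model for no practical reason, and propose that models be built degree by degree under the guidance of the experimenter. They give a seven-point design with a leaf that no ordering selects. For a nine-point screening design with $54$ algebraic leaves, they report $251$ leaves found by their methods. In this work we determine how far such comparisons can be pushed. Specifically, we ask how many identifiable models a design can have when the Gr\"obner basis method offers hardly any choice.

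Two earlier results frame the question. Let $p_r(n)$ be the number of hierarchical models with $n$ terms in $r$ indeterminates. For a generic design all $p_r(n)$ models are leaves, and Onn and Sturmfels~\cite{OS} showed that the algebraic leaves are the corner cuts. For fixed $r$ the number of these is polynomial in $n$, but it is at least of order $n^{r-1}\log n$, by Wagner~\cite{Wagner}. At the other extreme, Dimitrova, He, Robbiano and Stigler~\cite[Corollary~3.4]{DHRS} proved that a design with one algebraic leaf has no other leaf at all. Small ideals with two Gr\"obner basis models and a third hierarchical basis appear in~\cite[Example~2.1]{DHRS} and~\cite[Example~2.3]{BP}. We are not aware of earlier work on the growth of the statistical fan when the algebraic fan stays bounded. For computation of the fans see~\cite{BOT}, \cite{BP} and~\cite{HKP}, and for a summary of results on their sizes see~\cite{KK}.

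Terminology and two standard constructions are set out in \S\ref{sp}. In \S\ref{stwo} we introduce a class of designs with two algebraic leaves and give a sufficient condition for a model to be identifiable from them. The main result is established in \S\ref{ssize}: for fixed $r\ge2$ and every large $n$, there is an $n$-point design in $\R^r$ with exactly two algebraic leaves and
\[
p_r(n)^{1-o(1)}
\]
statistical leaves. Thus, on a logarithmic scale, a design with two algebraic leaves can identify as many models as a generic design. No limit is placed on the number of levels of a factor.

In \S\ref{sgr} we turn to leaves of minimal total degree, each of which can be reached by the procedure of~\cite{GG}. For two factors we find the designs' largest possible number of such leaves, and show that it is attained with at most two algebraic leaves. Small examples accompany the constructions.

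\section{Designs, Models and Fans}\label{sp}

A \emph{design} $\D$ is a finite set of points in $\R^r$. Write $\N=\{0,1,2,\ldots\}$, with $\N^r$ ordered componentwise. A monomial $x^\alpha$ is identified with its exponent $\alpha\in\N^r$, and a model with its set of monomials. The first two indeterminates play a special role, and we write $x=x_1$ and $y=x_2$.

\begin{definition}
A finite set $M\subset\N^r$ is a \emph{hierarchical model} if $\alpha\in M$ and $\beta\le\alpha$ imply $\beta\in M$. It is a \emph{leaf} for $\D$ if $|M|=|\D|$ and the matrix of values of its monomials at the points of $\D$ is non-singular. The set $\Stat(\D)$ of all leaves is the \emph{statistical fan} of $\D$.
\end{definition}

\noindent Leaves are the \emph{HIS} models of~\cite{GG}. It is convenient to allow the empty design, whose only leaf is the empty model.

Let $I_\D$ be the ideal of polynomials that vanish on $\D$. For a monomial ordering $\prec$, let $\Est(\D)$ be the set of monomials that are not the leading monomial of any non-zero member of $I_\D$. This set is a leaf for $\D$; see~\cite{PW} or~\cite[Chapter~5, \S3]{CLOS}.

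\begin{definition}
The \emph{algebraic fan} $\Alg(\D)$ is the set of models $\Est(\D)$, as $\prec$ ranges over all monomial orderings.
\end{definition}

\noindent Since $|\Est(\D)|=|\D|$, algebraic leaves can be recognised by counting:

\begin{lemma}\label{count}
Let $M$ be a set of $|\D|$ monomials. If every monomial outside $M$ is divisible by the leading monomial under $\prec$ of a member of $I_\D$, then $\Est(\D)=M$.
\end{lemma}

For $L\subset\N^2$, \emph{row} $j$ consists of the members with second coordinate $j$, and \emph{column} $i$ of those with first coordinate $i$. A hierarchical model in $x,y$ is specified by its non-increasing sequence of row lengths. Its \emph{width} is the length of row $0$, and its \emph{height} is the number of non-empty rows.

Given distinct real numbers $u_0,u_1,\ldots$ and distinct real numbers $v_0,v_1,\ldots$, put
\begin{equation}\label{newton}
\Gr_L=\{(u_i,v_j):(i,j)\in L\},\qquad
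N_{(i,j)}=\prod_{s<i}(x-u_s)\prod_{t<j}(y-v_t).
\end{equation}
Every monomial of $N_{(i,j)}$ divides $x^iy^j$. The following property of the staircase design $\Gr_L$ is classical; see, for example,~\cite[\S3.2]{DHRS}.

\begin{lemma}\label{stair}
Let $L\subset\N^2$ be hierarchical. Then $N_\gamma$ vanishes on $\Gr_L$ for every $\gamma\notin L$, and $\Est(\Gr_L)=L$ for every ordering.
\end{lemma}

\begin{proof}
If $N_\gamma(u_i,v_j)\ne0$ then $(i,j)\ge\gamma$, so $\gamma\notin L$ forces $(i,j)\notin L$. The leading monomial of $N_\gamma$ is $\gamma$ under every ordering, and Lemma~\ref{count} applies.
\end{proof}

Designs in more than two factors will be assembled from planar ones. For $M\subset\N^r$ and $z\in\N^{r-2}$, the \emph{layer} $M_z$ is $\{(i,j):(i,j,z)\in M\}$. When $r=2$ there is one layer, indexed by $z=0$. A family of sets indexed by $z$ is \emph{nested} if the set at $z'$ is contained in the set at $z$ whenever $z'\ge z$. Thus a finite set $M$ is hierarchical if and only if its layers are hierarchical and nested. The next lemma is a form of Newton interpolation, close to the fibre-by-fibre arguments of~\cite{CM}.

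\begin{lemma}\label{layers}
Let $(\D_z)_{z\in\N^{r-2}}$ be a nested family of planar designs, only finitely many of them non-empty, and let $\D=\bigcup_z\D_z\times\{z\}$.
\begin{enumerate}
\item[(i)] If $M$ is hierarchical and $M_z\in\Stat(\D_z)$ for all $z$, then $M\in\Stat(\D)$.
\item[(ii)] For every ordering, layer $z$ of $\Est(\D)$ is $\Est(\D_z)$, where $\prec$ is restricted to monomials in $x,y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z=(z_3,\ldots,z_r)$ put $W_z=\prod_{l=3}^r\prod_{c=0}^{z_l-1}(x_l-c)$. For $z'\in\N^{r-2}$ we have $W_z(z')\neq0$ if and only if $z'\ge z$.

(i) The polynomials $x^iy^jW_z$ with $(i,j,z)\in M$ lie in the span of $M$. List the layers in an order that extends $\le$. The matrix of values of these polynomials on $\D$ is then block triangular. Its diagonal block at $z$ is a non-zero multiple of the matrix of values of $M_z$ on $\D_z$, and so is non-singular.

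(ii) If $(i,j)\notin\Est(\D_z)$, choose $g\in I_{\D_z}$ with leading monomial $x^iy^j$. By nestedness, $gW_z$ vanishes on $\D$. Its leading monomial is $(i,j,z)$, and Lemma~\ref{count} applies.
\end{proof}

\begin{example}[label=ex:twolevel]
Let $r=s+2$ with $s\ge1$. Take the layer at $z=0$ to be $\{0,1\}^2$, the layer at each unit vector to be $\{(0,0),(1,1)\}$, and all other layers to be empty. This gives a two-level design $\D1$ with $n=2s+4$. By Lemma~\ref{layers}(i), the model
\[
\{1,\ x,\ y,\ xy\}\cup\{x_l,\ \xi_lx_l: l=3,\ldots,r\}
\]
is a leaf for each of the $2^s$ choices of $\xi_3,\ldots,\xi_r\in\{x,y\}$. By Lemma~\ref{layers}(ii), a monomial ordering takes every $\xi_l$ to be the smaller of $x$ and $y$, so $|\Alg(\D1)|=2$. This is the obstruction found in~\cite[\S5]{GG}, repeated many times. It relies on a growing number of factors, whereas in \S\ref{ssize} the number of factors is fixed.
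\end{example}

\section{Designs with Two Algebraic Leaves}\label{stwo}

In this section $r=2$. The designs are formed by adding to a staircase a set of points on the graph of a polynomial. If these points are chosen to cover all levels of the staircase, then a monomial ordering has only one decision to make. The construction is an instance of basic double linkage, for which see~\cite{Migliore}.

\begin{lemma}\label{curve}
Let $\phi\in\R[x]$ have degree $d\ge1$, and let $Y\subset\R$ be a finite set such that $\phi(t)=v$ has $d$ distinct real solutions for each $v\in Y$. Put $\Cu=\{(t,\phi(t)):\phi(t)\in Y\}$. Let $\D'$ be a planar design, every point $(u,v)$ of which satisfies
\[
v\in Y,\qquad \phi(u)\in Y,\qquad v\ne\phi(u).
\]
Then
\[
\Est(\D'\cup\Cu)=
\begin{cases}
\{x^i:i<d|Y|\}\ \cup\ y\,\Est(\D') & \text{if } x^d\prec y,\\[1mm]
\{x^iy^j:i<d,\ j<|Y|\}\ \cup\ x^d\,\Est(\D') & \text{if } y\prec x^d.
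\end{cases}
\]
\end{lemma}

\begin{proof}
The sets $\D'$ and $\Cu$ are disjoint, so each displayed model has $d|Y|+|\D'|=|\D'\cup\Cu|$ terms. Put $F(y)=\prod_{v\in Y}(y-v)$. The polynomials $F(y)$, $F(\phi(x))$ and $(y-\phi(x))g$, for $g\in I_{\D'}$, all vanish on $\D'\cup\Cu$.

If $x^d\prec y$, their leading monomials include $x^{d|Y|}$ and $y\mu$ for every monomial $\mu\notin\Est(\D')$. If $y\prec x^d$, they include $y^{|Y|}$ and $x^d\mu$ for every $\mu\notin\Est(\D')$. In each case Lemma~\ref{count} gives the result.
\end{proof}

\begin{example}[label=ex:parabola]
Take $\phi=x^2$, $Y=\{1,4,9\}$ and $\D'=\{(1,9),(2,9)\}$. The resulting design is
\[
\D2=\{(\pm1,1),\ (\pm2,4),\ (\pm3,9),\ (1,9),\ (2,9)\}.
\]
Its algebraic leaves have row lengths $(6,2)$ and $(4,2,2)$. Now consider the model with row lengths $(6,1,1)$, and suppose that $A(x)+\theta_1y+\theta_2y^2$ vanishes on $\D2$, where $\deg A\le5$. Comparing the two points with $x=1$ gives $\theta_1+10\theta_2=0$, and comparing those with $x=2$ gives $\theta_1+13\theta_2=0$. Hence $\theta_1=\theta_2=0$. Then $A$ has six roots and is zero. So this model is a third leaf.
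\end{example}

To obtain many further leaves, we choose the levels of the staircase in general position. Fix $d\ge2$ and let $\phi$ be the Chebyshev polynomial given by $\phi(\cos\theta)=\cos d\theta$. It has integer coefficients and degree $d$, maps $[-1,1]$ into itself, and takes each value in $(-1,1)$ at $d$ distinct real points. In~\eqref{newton}, take $u_0,u_1,\ldots,v_0,v_1,\ldots\in(-1,1)$ to be algebraically independent over $\mathbb{Q}$. The numbers $\phi(u_i)$ and $v_j$ are then all distinct and lie in $(-1,1)$.

\begin{definition}\label{DLb}
Let $L\subset\N^2$ be a hierarchical model of width $a\ge1$, and let $b$ be an integer no smaller than its height. Put
\[
Y=\{\phi(u_i):i<a\}\cup\{v_j:j<b\},\qquad \Cu=\{(t,\phi(t)):\phi(t)\in Y\},
\]
and define $\D(L,b)=\Gr_L\cup\Cu$.
\end{definition}

\noindent This design has $|L|+d(a+b)$ points, and $\D(L',b')\subseteq\D(L,b)$ whenever $L'\subseteq L$ and $b'\le b$. Lemmas~\ref{stair} and~\ref{curve} give:

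\begin{corollary}\label{twoleaves}
The model $\Est(\D(L,b))$ depends only on whether $x^d\prec y$ or $y\prec x^d$. The two models are different, having widths $d(a+b)$ and $d+a$ respectively.
\end{corollary}

The statistical fan is far less constrained. Subject to two mild conditions, terms may be placed freely along the boundary of $L$.

\begin{proposition}\label{leaf}
Let $L$, $a$ and $b$ be as in Definition~\ref{DLb}. Let $M\supseteq L$ be a hierarchical model of width $a$ such that $E=M\setminus L$ has exactly $a$ members. Suppose that
\begin{enumerate}
\item[(i)] each row contains at most $d$ members of $E$;
\item[(ii)] for $i=1,\ldots,a$, columns $0,\ldots,i-1$ together contain at least $i$ members of $E$.
\end{enumerate}
Then $\widehat M=M\cup\{x^i:i<d(a+b)\}$ is a leaf for $\D(L,b)$.
\end{proposition}

\begin{proof}
For $\gamma\in E$, let $f_\gamma(t)=N_\gamma(t,\phi(t))$.

\smallskip\noindent{\bf Step 1}: \emph{The polynomials $f_\gamma$ are linearly independent over $\R$.} The $N_\gamma$ are linearly independent, since their leading monomials differ. So if the claim fails, some non-zero linear combination $f$ of them vanishes on the curve $y=\phi(x)$. Then $f=(y-\phi(x))g$ with $g\ne0$. Now $f$ vanishes on $\Gr_L$ by Lemma~\ref{stair}, while $y-\phi(x)$ has no zero on $\Gr_L$. Hence $g\in I_{\Gr_L}$.

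Use the lexicographic ordering with $y\prec x$. The leading monomial $(i,j)$ of $g$ lies outside $L$, again by Lemma~\ref{stair}. The leading monomial of $f$ is $(i+d,j)$, and this lies in $M$ because $f$ is in the span of $M$. Therefore $(i,j),\ldots,(i+d,j)$ all belong to $E$, contrary to (i).

\smallskip\noindent{\bf Step 2}: \emph{The matrix $\big(f_\gamma(u_i)\big)_{i<a,\,\gamma\in E}$ is non-singular.} List $E$ as $\gamma_0,\ldots,\gamma_{a-1}$ in non-decreasing order of first coordinate. By (ii), the first coordinate of $\gamma_s$ is at most $s$. The coefficients of $f_{\gamma_0},\ldots,f_{\gamma_s}$ therefore lie in the field
\[
K_s=\mathbb{Q}(u_0,\ldots,u_{s-1},v_0,v_1,\ldots).
\]
Let $\Delta_s=\det\big(f_{\gamma_l}(u_i)\big)_{i,l<s}$, with $\Delta_0=1$. Suppose that $\Delta_s\ne0$ for some $s<a$. Expansion along the last row gives $\Delta_{s+1}=R(u_s)$, where
\[
R(t)=\sum_{l=0}^{s}c_lf_{\gamma_l}(t),\qquad c_l\in K_s,\qquad c_s=\Delta_s.
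\]
By Step 1, $R$ is a non-zero member of $K_s[t]$. Since $u_s$ is transcendental over $K_s$, we have $\Delta_{s+1}\ne0$. By induction $\Delta_a\neq0$.

\smallskip\noindent{\bf Step 3}: \emph{The model $\widehat M$ is a leaf.} Put $c=d(a+b)$, so that $|\widehat M|=|L|+c=|\D(L,b)|$. Split the design into the three parts
\[
\Gr_L,\qquad \mathcal{P}=\{(u_i,\phi(u_i)):i<a\},\qquad \Cu\setminus\mathcal{P}.
\]
The span of $\widehat M$ contains three groups of polynomials of the same respective sizes:
\[
\text{the monomials of } L,\qquad N_\gamma\ \ (\gamma\in E),\qquad x^sN_{(a,0)}\ \ (0\le s<c-a).
\]
The second and third groups vanish on $\Gr_L$, and the third also vanishes on $\mathcal{P}$. The matrix of values is thus block triangular. Its first diagonal block is non-singular by Lemma~\ref{stair}, and its second by Step 2. The points of $\Cu\setminus\mathcal{P}$ have distinct $x$-coordinates, none of which is among $u_0,\ldots,u_{a-1}$. So the third block is a non-singular Vandermonde matrix with its rows multiplied by non-zero constants. The result follows.
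\end{proof}

\begin{example}[continues=ex:parabola]
The pattern of $\D2$ extends to larger designs. Let $L$ be a single row of length $a\ge2$, and take $b=1$ and $d=a$. Placing any partition of $a$ above this row gives a model $M$ that satisfies Proposition~\ref{leaf}. Hence $\D(L,1)$ has $a^2+2a$ points, two algebraic leaves and at least $p_2(a)$ statistical leaves. Here nearly all of the points lie on the curve. In the next section nearly all will lie in the staircase, which is much more efficient.
\end{example}

\section{The Size of the Statistical Fan}\label{ssize}

Let $r\ge2$. We first show that any family of models which are close to one another can be accommodated by a single design with two algebraic leaves. We then show that such a family can be very large.

\begin{definition}\label{close}
A non-empty family $\F$ of non-empty hierarchical models in $\N^r$ is \emph{$k$-close} if, for each $z\in\N^{r-2}$:
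\begin{enumerate}
\item[(i)] the layers $Q_z$, for $Q\in\F$, all have the same cardinality, the same width $w_z$ and the same height $h_z$;
\item[(ii)] the lengths of corresponding rows in any two of these layers differ by at most $k$.
\end{enumerate}
We write $m(\F)$ for the common cardinality of the models, and put $\sigma(\F)=\sum_z(w_z+h_z)$.
\end{definition}

\begin{theorem}\label{transfer}
Let $k\ge2$ be an integer, let $\F$ be $k$-close, and let $n$ be an integer with $n\ge m(\F)+7k^2\sigma(\F)$. Then there is a design $\D\subset\R^r$ with $n$ points such that $|\Alg(\D)|=2$ and $|\Stat(\D)|\ge|\F|$.
\end{theorem}

\begin{proof}
Put $d=2k$, and let $Z$ be the set of $z$ for which the layers are non-empty. Write $\lambda_Q(j,z)$ for the length of row $j$ of $Q_z$, and fix one member $Q^*$ of $\F$. Let $s,t\ge0$ be integers, to be chosen in Step 3. For $z\in Z$, put $\epsilon_z=1$ if $z=0$ and $\epsilon_z=0$ otherwise, and define
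\[
\tau_z=w_z+k+s\epsilon_z,\qquad a_z=kh_z+\tau_z,\qquad b_z=h_z+1+t\epsilon_z.
\]
All three are non-increasing in $z$.

\smallskip\noindent{\bf Step 1}: \emph{The design.} For $z\in Z$, let $L_z$ be the hierarchical model with row lengths
\[
a_z,\quad\lambda_{Q^*}(0,z),\ \ldots,\ \lambda_{Q^*}(h_z-1,z).
\]
These models are nested, and hence so are the designs $\D_z=\D(L_z,b_z)$. Let $\D=\bigcup_{z\in Z}\D_z\times\{z\}$. The same $d$ is used in every layer, so Lemma~\ref{layers}(ii) and Corollary~\ref{twoleaves} give $|\Alg(\D)|=2$.

\smallskip\noindent{\bf Step 2}: \emph{The leaves.} Given $Q\in\F$ and $z\in Z$, let $M_z$ have row lengths
\[
a_z,\quad\lambda_Q(0,z)+k,\ \ldots,\ \lambda_Q(h_z-1,z)+k,\quad\underbrace{1,\ \ldots,\ 1}_{\tau_z}.
\]
This is hierarchical, since $a_z\ge w_z+k$. By Definition~\ref{close}(ii), $M_z$ contains $L_z$, and $E_z=M_z\setminus L_z$ has at most $2k=d$ members in each row. Since $|Q_z|=|Q^*_z|$, we have $|E_z|=kh_z+\tau_z=a_z$.

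Column $0$ contains at least $\tau_z$ members of $E_z$, which gives condition (ii) of Proposition~\ref{leaf} for $i\le\tau_z$. All of $E_z$ lies in the first $w_z+k\le\tau_z$ columns, which gives that condition for $i>\tau_z$. Hence $\widehat M_z$ is a leaf for $\D_z$.

The model $\widehat M_z$ is the union of the sets
\[
\{(i,0):i<d(a_z+b_z)\},\qquad\{(i,j+1):j<h_z,\ i<\lambda_Q(j,z)+k\},\qquad\{(0,j):j\le h_z+\tau_z\},
\]
and each of these is nested in $z$. The $\widehat M_z$ are therefore the layers of a hierarchical model, which is a leaf for $\D$ by Lemma~\ref{layers}(i). Every $\lambda_Q(j,z)$ can be read from this leaf, so different members of $\F$ give different leaves.

\smallskip\noindent{\bf Step 3}: \emph{The number of points.} We have
\[
|\D|=m(\F)+\sum_{z\in Z}\big(a_z+d(a_z+b_z)\big)=n_0+(d+1)s+dt,
\]
where $n_0$ is the value when $s=t=0$. In that case, since $w_z\ge1$ and $k\ge2$,
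\[
a_z+b_z=(k+1)h_z+w_z+k+1\le2k(w_z+h_z).
\]
Therefore $n_0\le m(\F)+2k(2k+1)\sigma(\F)\le m(\F)+5k^2\sigma(\F)$. As $\sigma(\F)\ge2$, it follows that $n-n_0\ge2k^2\sigma(\F)\ge d^2$. Write $n-n_0=qd+s$ with $0\le s<d$, so that $q\ge d$, and put $t=q-s$. Then $|\D|=n$, as required.
\end{proof}

For real $t\ge0$, let $P_r(t)$ be the number of hierarchical models in $\N^r$ with at most $t$ terms, the empty model included. Equivalently, $P_r(t)$ is the number of non-increasing functions $\N^{r-1}\to\N$ with sum at most $t$. The next lemma needs no information on the shape of a typical model.

\begin{lemma}\label{family}
Let $k\ge2$ and $n\ge1$ be integers, and suppose that
\begin{equation}\label{rho}
\rho=\frac{p_r(n)}{P_r(n/k)^2\,P_{r-1}(n)^{28k^3+4}}
\end{equation}
exceeds $1$. Then there is a $k$-close family $\F$ with $|\F|\ge\rho$ and $m(\F)+7k^2\sigma(\F)\le n$.
\end{lemma}

\begin{proof}
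Let $O$ be a hierarchical model with $n$ terms. A \emph{slice} of a model is the part on which one coordinate has a given value, regarded as a hierarchical model in $\N^{r-1}$. Slices shrink as that value increases.

\smallskip\noindent{\bf Step 1}: \emph{Reducing the cardinality.} Let $o_i$ be the size of the slice $\alpha_1=i$ of $O$. Since $o_0\ge o_1\ge\cdots$,
\[
o_0+o_k+o_{2k}+\cdots\ \ge\ n/k\ \ge\ o_k+o_{2k}+\cdots.
\]
Delete the slices $\alpha_1=0,k,2k,\ldots$ and renumber the others consecutively. The result is a hierarchical model $O'$ with at most $n-n/k$ terms. The deleted slices $k,2k,\ldots$, taken in order, form a hierarchical model in $\N^r$ with at most $n/k$ terms. This model, slice $0$ and $O'$ together determine $O$. So each $O'$ arises from at most $P_r(n/k)P_{r-1}(n)$ models $O$.

\smallskip\noindent{\bf Step 2}: \emph{Reducing the widths and heights.} Put $J=14k^3$ and
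\[
Q=\{\alpha\in\N^r:\alpha+(J,J,0,\ldots,0)\in O'\}.
\]
This is hierarchical, and $|Q|\le n-n/k$. The model $O'$ is determined by $Q$ together with its own $2J$ slices $\alpha_1=i$ and $\alpha_2=i$, for $i<J$. So each $Q$ arises from at most $P_{r-1}(n)^{2J}$ models $O'$.

The heights of the layers of $Q$ sum to the size of its slice $\alpha_1=0$. This is at most the size of the slice $\alpha_1=J$ of $O'$, which is at most $n/J$. In the same way, the widths sum to at most $n/J$.

\smallskip\noindent{\bf Step 3}: \emph{Classifying the models.} For each resulting $Q$, record the cardinality, the width and the height of $Q_z$ as functions of $z$. Each is non-increasing with sum at most $n$, and so has at most $P_{r-1}(n)$ possibilities. Record also the function $(j,z)\mapsto\lfloor\lambda_Q(j,z)/k\rfloor$, where $\lambda_Q$ again denotes row length. This is non-increasing with sum at most $n/k$, and so has at most $P_r(n/k)$ possibilities.

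\smallskip
Combining the three steps, some record is shared by a family $\F$ of at least $\rho$ distinct models $Q$. They have equal cardinality and $\rho>1$, so they are non-empty. The common record shows that $\F$ is $k$-close. Finally,
\[
m(\F)+7k^2\sigma(\F)\le n-\frac nk+7k^2\cdot\frac{2n}{J}=n. \qedhere
\]
\end{proof}

To evaluate~\eqref{rho} we use the result of Bhatia, Prasad and Arora~\cite{BPA}: for each $r\ge2$ there are constants $c_r,c_r'>0$ such that, for all $n\ge2$,
\begin{equation}\label{bpa}
c_rn^{1-1/r}\le\log p_r(n)\le c_r'n^{1-1/r}.
\end{equation}
We can now prove the main result.

\begin{theorem}\label{main}
For each $r\ge2$ there is a constant $C_r$ such that, for every sufficiently large $n$, some design $\D\subset\R^r$ with $n$ points satisfies
\begin{equation}\label{maineq}
|\Alg(\D)|=2\qquad\text{and}\qquad|\Stat(\D)|\ \ge\ p_r(n)\exp\!\big(-C_r\,n^{1-\frac1r-\frac1{4r^2}}\big).
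\end{equation}
In particular, for fixed $r$, these designs have $|\Stat(\D)|=p_r(n)^{1-o(1)}$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Put $\theta=1-1/r$ and $\eta=1/(r(r-1))$. Then $\theta\eta=1/r^2$ and $\theta-\eta=1-1/(r-1)$. Take $k=\lceil n^{\eta/4}\rceil$, which is at least $2$ for $n\ge2$. By~\eqref{bpa},
\[
\log P_r(n/k)=O\big((n/k)^\theta\big)=O\big(n^{\theta-1/(4r^2)}\big).
\]
Also $\log P_{r-1}(n)=O(n^{\theta-\eta}\log n)$. This follows from~\eqref{bpa} if $r\ge3$, and from $P_1(n)=n+1$ if $r=2$. Since $\eta>1/r^2$,
\[
(28k^3+4)\log P_{r-1}(n)=O\big(n^{\theta-\eta/4}\log n\big)=O\big(n^{\theta-1/(4r^2)}\big).
\]
Thus $\log\rho=\log p_r(n)-O\big(n^{\theta-1/(4r^2)}\big)$. By the lower bound in~\eqref{bpa}, this is $(1-o(1))\log p_r(n)$, and in particular $\rho>1$ for large $n$. Lemma~\ref{family} and Theorem~\ref{transfer} complete the proof.
\end{proof}

\noindent No design has more than $p_r(n)$ leaves, and $|\Alg(\D)|=1$ forces $|\Stat(\D)|=1$ by~\cite[Corollary~3.4]{DHRS}. So neither the exponent one nor the number two can be improved. For $r=2$, the Hardy--Ramanujan formula gives $\log|\Stat(\D)|\sim\pi\sqrt{2n/3}$.

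For large $n$, every factor in these designs takes more than one value, as is required in~\cite{GG}. Indeed, a constant factor appears in no leaf, and this would give $|\Stat(\D)|\le p_{r-1}(n)$, contrary to~\eqref{bpa} and~\eqref{maineq}.

\section{Models Built Degree by Degree}\label{sgr}

\subsection{Graded leaves}

An experimenter will usually prefer terms of low degree, and the leaves of Theorem~\ref{main} were not chosen with this in mind. We now count only leaves whose degrees are as low as the design permits.

\begin{definition}
The \emph{profile} of a model is the sequence $H=(H_0,H_1,\ldots)$, where $H_q$ is the number of its terms of total degree $q$. A leaf for $\D$ is \emph{graded} if, for every $q$, its terms of degree at most $q$ span the same space of functions on $\D$ as do all monomials of degree at most $q$.
\end{definition}

\noindent Graded leaves are the degree-compatible order ideals of~\cite{BP}. The leaf selected by a graded monomial ordering is graded, because reduction by a Gr\"obner basis for such an ordering does not raise degree. Comparing dimensions shows that the graded leaves are exactly the leaves with the same profile as this one. They are also exactly the leaves that minimise the sum of the degrees of their terms.

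The procedure of~\cite[\S3]{GG} works through the degrees in turn. At each degree it considers, in an order chosen by the user, the monomials whose proper divisors are already in the model, and keeps those that are linearly independent on $\D$ of the terms kept so far. Every graded leaf is a possible outcome: if its terms are listed first at each degree, then they are all kept and all other candidates are discarded.

\begin{example}[continues=ex:twolevel]
Each of the $2^s$ leaves given for $\D1$ contains all main effects and has no term of degree above two. Hence each is graded. For this two-level design the procedure can return $2^{n/2-2}$ different models, while Gr\"obner bases yield two.
\end{example}

\subsection{Extremal designs for two factors}

Let $H$ be the profile of a non-empty hierarchical model in $x,y$. If $l\ge1$ monomials of degree $q$ are absent from the model, then so are their multiples of degree $q+1$, of which there are at least $l+1$. Thus $H_q\le q$ implies $H_{q+1}\le H_q$. With $m=\max_qH_q$, it follows that
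\begin{equation}\label{profile}
H_q=q+1\ \text{ for } q<m,\qquad m=H_{m-1}\ge H_m\ge H_{m+1}\ge\cdots.
\end{equation}

Conversely, let $H$ be a sequence of non-negative integers, with finite sum $n$, that satisfies~\eqref{profile}. For $t=1,\ldots,m$, the set $\{q:H_q\ge t\}$ is an interval $\{t-1,\ldots,e_t\}$, and $e_1\ge\cdots\ge e_m$. The cardinalities $\kappa_t=e_t-t+2$ are strictly decreasing and have sum $n$. The model with row lengths $\kappa_1,\ldots,\kappa_m$ has profile $H$, so every such sequence is a profile. Define
\[
\D_H=\big\{(2^i,2^{-j}):(i,j)\in\N^2,\ \ i+j+1\in\{\kappa_1,\ldots,\kappa_m\}\big\}.
\]
This design has $\kappa_t$ points on the line $\ell_t=0$, where $\ell_t=x-2^{\kappa_t-1}y$. Placing unequal numbers of points on lines is the standard way to obtain a prescribed Hilbert function; see~\cite{GMR}. Here the geometric spacing keeps the algebraic fan small, while the concurrence of the lines makes the statistical fan large.

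\begin{theorem}\label{graded}
Let $H$ be the profile of a non-empty hierarchical model in two indeterminates. Then $|\Alg(\D_H)|\le2$, and the graded leaves for $\D_H$ are precisely all the hierarchical models with profile $H$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{curve} with $\phi=2^{1-\kappa_1}x$ and $Y=\{2^{-j}:0\le j<\kappa_1\}$. The set $\Cu$ is the part of $\D_H$ on the first line. Any other point $(2^i,2^{-j})$ has $i+j<\kappa_1-1$, so $2^{-j}$ and $\phi(2^i)$ are distinct members of $Y$. By induction on $m$, the model $\Est(\D_H)$ has row lengths $\kappa_1,\ldots,\kappa_m$ if $x\prec y$, and has these column lengths if $y\prec x$. Hence $|\Alg(\D_H)|\le2$. Both models have profile $H$, so a leaf is graded if and only if its profile is $H$.

It remains to show that any hierarchical model $M$ with profile $H$ is a leaf. Let $f$ be a polynomial in the span of $M$ that vanishes on $\D_H$. Its homogeneous part $f_q$ of degree $q$ has at most $H_q$ terms. The lines pass through the origin, so if $f$ vanishes identically on $t$ of them then so does every $f_q$, and $f_q(x,1)$ has $t$ distinct positive roots. By Descartes' rule of signs, a non-zero polynomial with at most $t$ terms has fewer than $t$ positive roots. Therefore, for $t=0,\ldots,m$,
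\begin{equation}\label{descartes}
\ell_1\cdots\ell_t\ \text{ divides } f\quad\Longrightarrow\quad f_q=0\ \text{ whenever } H_q\le t.
\end{equation}

Suppose that $1\le t\le m$ and $f=\ell_1\cdots\ell_{t-1}g$. By~\eqref{descartes}, $\deg f\le e_t$, and so $\deg g\le\kappa_t-1$. The polynomial $g$ vanishes at the $\kappa_t$ design points on line $t$, since these lie on none of the other lines. Hence $\ell_t$ divides $g$. By induction $\ell_1\cdots\ell_m$ divides $f$, and~\eqref{descartes} with $t=m$ gives $f=0$.
\end{proof}

The number of hierarchical models with a given profile is known, both as the size of a rook equivalence class of Ferrers boards~\cite{GJW} and as the number of monomial ideals with a given Hilbert function~\cite{IY}. A short proof is included for completeness.

\begin{lemma}\label{rook}
Let $H$ be a profile as in~\eqref{profile}, and put $\delta_q=H_{q-1}-H_q$ for $q\ge m$. The number of hierarchical models in $x,y$ with profile $H$ is
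\[
B(H)=\prod_{q\ge m}\binom{\delta_q+\delta_{q+1}+1}{\delta_{q+1}}.
\]
\end{lemma}

\begin{proof}
Let $c_i$ be the length of column $i$ of a model, and put $s_i=i+c_i$. Hierarchical models correspond to integer sequences with $s_{i+1}\le s_i+1$ for all $i$, and $s_i=i$ for large $i$. The number of terms of degree $q$ is $q+1-|\{i:s_i\le q\}|$. So the profile is $H$ exactly when each value $q\ge m$ occurs $\delta_q+1$ times and no smaller value occurs.

Truncating at a large index, we must count the arrangements of these values, up to some largest value, that satisfy $s_{i+1}\le s_i+1$ and end with the largest value. There is one such arrangement when the largest value is $m$. An arrangement with largest value $q+1$ arises from a unique one with largest value $q$, by inserting the copies of $q+1$ at the start or directly after copies of $q$, with at least one at the end. There are $\delta_q+2$ positions and $\delta_{q+1}$ copies to place freely, which gives the stated factor.
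\end{proof}

\begin{example}
For $H=(1,2,2,1)$ we have $(\kappa_1,\kappa_2)=(4,2)$. After multiplying $y$ by $8$, which changes neither fan, the design is
\[
\D3=\{(1,1),\ (2,2),\ (4,4),\ (8,8),\ (1,4),\ (2,8)\}.
\]
There are $B(H)=6$ graded leaves, with row lengths
\[
(4,2),\quad(4,1,1),\quad(3,3),\quad(3,1,1,1),\quad(2,2,2),\quad(2,2,1,1).
\]
Only the first and the last are algebraic.
\end{example}

\begin{corollary}\label{extremal}
Let $g(n)$ be the largest number of graded leaves of any $n$-point design in $\R^2$. For every $n\ge1$, this maximum is attained by a design with at most two algebraic leaves. Moreover, as $n\to\infty$,
\[
4^{(1-o(1))\sqrt{2n}}\ \le\ g(n)\ \le\ 4^{\sqrt{2n}}.
\]
\end{corollary}

\begin{proof}
The graded leaves of a design share one profile $H$, so there are at most $B(H)$ of them. By Theorem~\ref{graded}, $\D_H$ has exactly this number. Hence $g(n)$ is the maximum of $B(H)$ over profiles with sum $n$, and it is attained by some $\D_H$.

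Each factor of $B(H)$ is at most $2^{\delta_q+\delta_{q+1}}$, and $\sum_{q\ge m}\delta_q=m$. So $B(H)\le4^m$. Since $m(m+1)/2\le n$, the upper bound follows.

For the lower bound, let $n$ be large and let $s$ be the largest integer with $(s^4+s^3)/2\le n$. Put $m=s^2$, so that $m\sim\sqrt{2n}$. The sequence
\[
1,\ 2,\ \ldots,\ m,\quad m-s,\ m-2s,\ \ldots,\ s
\]
has sum $(s^4+s^3)/2$. Append ones to obtain a profile $H$ with sum $n$. Then $\delta_m=\cdots=\delta_{m+s-2}=s$, and
\[
B(H)\ge\binom{2s+1}{s}^{s-2}\ge\Big(\frac{4^s}{s+1}\Big)^{s-2}=4^{(1-o(1))m}. \qedhere
\]
\end{proof}

\subsection{Comparison between the fans}

If all monomial orderings return the same model, then no other saturated hierarchical model is identifiable. If they return two models, then Theorem~\ref{main} shows that, for a fixed number of factors, the trivial bound $p_r(n)$ on the statistical fan already has the correct exponent. For two factors the same is true, and exactly so, when attention is confined to leaves of minimal degree: by Corollary~\ref{extremal}, limiting the algebraic fan to two leaves does not lower the maximum at all. The preference for low degree is itself a real restriction, since $\log g(n)\sim2\log2\,\sqrt{2n}\approx1.96\sqrt n$, whereas $\log p_2(n)\sim\pi\sqrt{2n/3}\approx2.57\sqrt n$.

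These results concern identifiability only, and we make no claim that the designs estimate their models efficiently. Nor do we claim that the error term in~\eqref{maineq} is optimal. Its true order remains to be determined, as does the analogue of Corollary~\ref{extremal} for three or more factors.

\begin{thebibliography}{99}

\bibitem{BOT} E.~Babson, S.~Onn and R.~Thomas, \emph{The Hilbert zonotope and a polynomial time algorithm for universal Gr\"obner bases}, Adv. in Appl. Math. \textbf{30} (2003), 529--544.

\bibitem{BPA} D.P.~Bhatia, M.A.~Prasad and D.~Arora, \emph{Asymptotic results for the number of multidimensional partitions of an integer and directed compact lattice animals}, J. Phys. A \textbf{30} (1997), 2281--2285.

\bibitem{BP} G.~Braun and S.~Pokutta, \emph{A polyhedral characterization of border bases}, SIAM J. Discrete Math. \textbf{30} (2016), 239--265; arXiv:0912.1502.

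\bibitem{CPRW} M.~Caboara, G.~Pistone, E.~Riccomagno and H.P.~Wynn, \emph{The fan of an experimental design}, SCU Research Report, University of Warwick, 1997.

\bibitem{CM} L.~Cerlienco and M.~Mureddu, \emph{From algebraic sets to monomial linear bases by means of combinatorial algorithms}, Discrete Math. \textbf{139} (1995), 73--87.

\bibitem{CLOS} D.~Cox, J.~Little and D.~O'Shea, \emph{Ideals, varieties, and algorithms}, 4th ed., Springer, 2015.

\bibitem{DHRS} E.~Dimitrova, Q.~He, L.~Robbiano and B.~Stigler, \emph{Small Gr\"obner fans of ideals of points}, arXiv:1704.03680.

\bibitem{GMR} A.V.~Geramita, P.~Maroscia and L.G.~Roberts, \emph{The Hilbert function of a reduced $k$-algebra}, J. London Math. Soc. (2) \textbf{28} (1983), 443--452.

\bibitem{GG} J.D.~Godolphin and J.D.E.~Grant, \emph{Identifiability of polynomial models from first principles and via a Gr\"obner basis approach}, arXiv:2409.07062.

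\bibitem{GJW} J.R.~Goldman, J.T.~Joichi and D.E.~White, \emph{Rook theory. I. Rook equivalence of Ferrers boards}, Proc. Amer. Math. Soc. \textbf{52} (1975), 485--492.

\bibitem{HKP} A.~Hashemi, M.~Kreuzer and S.~Pourkhajouei, \emph{Computing all border bases for ideals of points}, arXiv:1707.02076.

\bibitem{IY} A.~Iarrobino and J.~Yam\'eogo, \emph{The family $G_T$ of graded Artinian quotients of $k[x,y]$ of given Hilbert function}, Comm. Algebra \textbf{31} (2003), 3863--3916.

\bibitem{KK} A.~Kalka and S.~Kuhnt, \emph{The numerical statistical fan for noisy experimental designs}, arXiv:2005.04051.

\bibitem{Migliore} J.C.~Migliore, \emph{Introduction to liaison theory and deficiency modules}, Birkh\"auser, 1998.

\bibitem{OS} S.~Onn and B.~Sturmfels, \emph{Cutting corners}, Adv. in Appl. Math. \textbf{23} (1999), 29--48.

\bibitem{PRW} G.~Pistone, E.~Riccomagno and H.P.~Wynn, \emph{Algebraic statistics: computational commutative algebra in statistics}, Chapman \& Hall/CRC, 2001.

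\bibitem{PW} G.~Pistone and H.P.~Wynn, \emph{Generalised confounding with Gr\"obner bases}, Biometrika \textbf{83} (1996), 653--666.

\bibitem{Wagner} U.~Wagner, \emph{On the number of corner cuts}, Adv. in Appl. Math. \textbf{29} (2002), 152--161.

\end{thebibliography}

\end{document}
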